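# On the Choice of Connection in Accelerated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defazio showed that Nesterov's accelerated gradient method is a proximal point method whose dual step follows a geodesic on a Hessian manifold. That manifold carries a whole line of connections, including the Riemannian one, and we determine which of them give acceleration. If the step is read as an average along a geodesic, exactly two do, and they produce two familiar forms of Nesterov's method. For every other connection, any choice of constants that beats gradient descent on quadratics by a large enough factor diverges on a smooth strongly convex function of two variables. If the step is read as a proximal step, all of the connections discretize the same ODE, yet exactly one accelerates. In particular, under their best tuning the Riemannian versions of the method improve on gradient descent by at most a constant factor.

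## 1 Introduction

On smooth strongly convex problems with condition number $\kappa$, gradient descent converges on a time scale of $\kappa$ steps, and the accelerated gradient method (AGM) on a time scale of $\sqrt\kappa$ steps. Many explanations of this gap have been offered. One way to test an explanation is to vary the choices that it leaves free, and to see whether the resulting methods still accelerate.

Defazio (2019) explains the AGM geometrically. He writes the proximal point method in primal-dual form and moves its dual step onto the Hessian manifold of the conjugate $f^*$. This gives the iteration

$$
z^{k-1}=x^{k-1}-\frac{\alpha}{\eta}\nabla f(y^{k-1}),\qquad
y^k=\frac{z^{k-1}+\tau y^{k-1}}{1+\tau},\qquad
x^k=x^{k-1}-\frac1\eta\nabla f(y^k), \tag{1}
$$

a form of the AGM that also appears in Lan and Zhou (2018). The $y$ update follows a geodesic of one particular connection. Defazio describes two others on the same manifold: a second flat connection, and the Riemannian connection halfway between the flat ones. The connection in (1) is chosen because it makes the step explicit, and nothing in the derivation suggests that the rate also depends on this choice. One might expect Riemannian geodesics to work equally well if we could compute them. On quadratics they give exactly the same iterates.

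In this work we show that the rate does depend on the connection, and we classify the connections that accelerate. The $y$ update can be read as an average of two points or as a proximal step. These readings separate once the connection is changed, so we treat both. Table 1 summarizes the results.

| Connection | Geodesics | Averaging form | Proximal form |
|---|---|---|---|
| $s=0$ | straight in $y$ | $\sqrt\kappa$ (Lan–Zhou form) | $\sqrt\kappa$ (the same method) |
| $s=1$ | straight in $\nabla f(y)$ | $\sqrt\kappa$ (Sutskever form) | $\kappa$ |
| $s=1/2$ | Riemannian | $\kappa$ | $\kappa$ |
| any other $s\in\mathbb R$ | Equation 2 | $\kappa$ | $\kappa$ |

*Table 1: The order of $1/(1-r)$, where $r$ is the best worst-case linear rate attainable with fixed $\eta,\tau,\alpha$. Each entry is tight up to a factor depending only on $s$.*

## 2 A line of connections

Let $\mathcal F_{\mu,L}$ be the class of $C^\infty$ functions $f:\mathbb R^n\to\mathbb R$, for any $n$, whose Hessian $H=\nabla^2f$ satisfies $\mu I\preceq H\preceq LI$ with $\mu>0$. We write $\kappa=L/\mu$, and $x^*$ for the minimizer. The map $g=\nabla f(y)$ is an isometry between the Hessian manifolds of $f$ and $f^*$, so we may work in the coordinate $y$, with metric $H$.

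For $s\in\mathbb R$, an *$s$-geodesic* is a solution of

$$
\ddot\gamma+s\,H(\gamma)^{-1}\nabla^3f(\gamma)[\dot\gamma,\dot\gamma]=0. \tag{2}
$$

These are the geodesics of Amari's connection with parameter $1-2s$ (Amari and Nagaoka, 2000). For $s=0$ they are the straight lines used in (1). For $s=1$ the equation says that $\nabla f(\gamma)$ moves along a straight line. For $s=1/2$ they are the Riemannian geodesics. Equation 2 is invariant under linear changes of variables and under scaling of $f$.

### Explicit geodesics

Suppose that

$$
f(x)=\sum_i\ell_i\big((Mx)_i\big) \tag{3}
$$

for an invertible matrix $M$. We call $f$ *separable* if $M$ is orthogonal. In the coordinates $\xi=Mx$, Equation 2 becomes $\ddot\xi_i+s(\ell_i'''/\ell_i'')\dot\xi_i^2=0$. This says that

$$
u_i(\xi_i)=\int_0^{\xi_i}\ell_i''(t)^s\,dt \tag{4}
$$

is an affine function of time. Each $u_i$ is a diffeomorphism of $\mathbb R$, so any two points are joined by exactly one $s$-geodesic. For $s=1/2$ the coordinates (4) give an isometry onto Euclidean space, so the Hessian metric of (3) has no curvature.

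## 3 Each connection gives two methods

A *tuning* is a choice of constants $\eta>0$, $\tau\ge0$ and $\alpha\ge0$. Throughout we write $\theta=1/(1+\tau)$.

> **Geodesic forms of the accelerated gradient method**
>
> Start from a state $(x^0,y^0)$. Compute $z^{k-1}$ and $x^k$ as in (1), and obtain $y^k$ from an $s$-geodesic $\gamma$ with $\gamma(0)=y^{k-1}$:
>
> $$\text{averaging form:}\qquad \gamma(1)=z^{k-1},\qquad y^k=\gamma(\theta);$$
>
> $$\text{proximal form:}\qquad \tau\dot\gamma(1)=z^{k-1}-\gamma(1),\qquad y^k=\gamma(1).$$

Both forms reduce to (1) when $s=0$. To see where they come from, let $B_{f^*}$ be the Bregman divergence of $f^*$. In (1), the gradient $g^k=\nabla f(y^k)$ minimizes

$$
B_{f^*}\big(g,\nabla f(z^{k-1})\big)+\tau B_{f^*}(g,g^{k-1}). \tag{5}
$$

The averaging form views (5) as a weighted mean of two points, and changes the geometry of both terms. The proximal form views the first term as an objective and changes only the penalty. In the coordinate $y$ the Riemannian gradient of that objective is $y-z^{k-1}$. The proximal form matches it against the terminal velocity, which is how Defazio describes a proximal step along a geodesic.

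For general $f$ and $s$, these equations need not determine $y^k$ uniquely. In all of our examples they do, so our results do not depend on a selection rule. For $\tau=0$ we set $y^k=z^{k-1}$. The tuning $\tau=\alpha=0$, $\eta=L$ is then gradient descent, with rate $1-1/\kappa$.

A tuning *has worst-case rate at most $r$* if every run on every $f\in\mathcal F_{\mu,L}$ satisfies

$$
\limsup_{k\to\infty}\big(\|x^k-x^*\|+\|y^k-x^*\|\big)^{1/k}\le r.
$$

On quadratics all of the methods coincide with (1). We write $\rho$ for their common *rate on quadratics*, the largest spectral radius of (1) over the functions $\frac\lambda2y^2$ with $\mu\le\lambda\le L$. Clearly $r\ge\rho$.

## 4 Both flat connections give Nesterov's method

Consider the averaging form with $s=1$. It averages gradients instead of points:

$$
g^k=(1-\theta)g^{k-1}+\theta\nabla f(z^{k-1}).
$$

Substituting $m^k=-g^k/\eta$ removes $y$ altogether:

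$$
m^k=(1-\theta)m^{k-1}-\frac\theta\eta\nabla f\big(x^{k-1}+\alpha m^{k-1}\big),\qquad x^k=x^{k-1}+m^k.
$$

For $\alpha=1-\theta$ this is the AGM as written by Sutskever et al. (2013). Two of the equivalent forms tabulated by Defazio are therefore a single geometric method, run with the two dually flat connections. On separable functions, all the connections between these two accelerate as well.

**Theorem 1.** *Let $f\in\mathcal F_{\mu,L}$, and use Defazio's tuning $\eta=\sqrt{\mu L}$, $\tau=\sqrt\kappa$, $\alpha=\tau/(1+\tau)$. Suppose that $s\in\{0,1\}$, or that $s\in[0,1]$ and $f$ is separable. Then the averaging form satisfies*

$$
\|x^k-x^*\|^2+\|y^k-x^*\|^2\le2\kappa^2\Big(1-\frac1{14\sqrt\kappa}\Big)^k\big(\|x^0-x^*\|^2+\|y^0-x^*\|^2\big).
$$

The proof is in Appendix A. For $s\in\{0,1\}$ the accelerated rate is classical, with better constants (Nesterov, 2004). The new case includes every function of one variable.

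## 5 Every other connection loses the accelerated rate

A connection with $0<s<1$ thus accelerates on all quadratics and on all separable functions, and it lies between two connections that accelerate on every function. Nevertheless it fails in two dimensions, and retuning does not help.

**Theorem 2.** *For each $s\in\mathbb R\setminus\{0,1\}$ there is a constant $C_s$ with the following property. If a tuning has $\rho\le1-C_s/\kappa$, then there are a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ of the form (3) and a starting point $x^0=y^0$ for which the averaging form diverges, with $\|x^k\|+\|y^k\|$ growing geometrically.*

Every globally convergent tuning therefore has $r>1-C_s/\kappa$. By Theorem 1, Defazio's tuning has $\rho\le1-1/(28\sqrt\kappa)$, so it is among those that diverge when $\kappa$ is large. The proof is in Appendices B and C.

### 5.1 Interpretation

Since the counterexample has the form (3), Riemannian curvature plays no part in the failure. It is not badly conditioned either. At the price of a larger $C_s$, its Hessian can be kept as close as we like, in relative terms, to a multiple of the identity.

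The cause is the loss of a conservation law. A fast tuning must be very lightly damped on some quadratic in the class. For functions (3) close to that quadratic, the rescaled iterates follow an undamped system

$$
\dot q=\nabla U(p),\qquad \dot p=-K\nabla V(q),\qquad K=MM^T,
$$

where $U$ and $V$ are separable convex functions. The parameter $s$ divides the nonlinearity of $f$ between $U$ and $V$. This system has a conserved energy in each case covered by Theorem 1:

- If $s=0$, then $U=\frac12\|p\|^2$ and the energy is $\frac12\langle p,K^{-1}p\rangle+V(q)$.
- If $s=1$, then $V=\frac12\|q\|^2$ and the energy is $U(p)+\frac12\langle q,Kq\rangle$.
- If $f$ is separable, then $K=I$ and the energy is $U(p)+V(q)$.

Outside these cases, two coordinates oscillating half a period apart can each feed energy into the other. In our example the leading term of the gain per period is proportional to $s(1-s)$.

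The restriction to the family (2) matters here. Appendix A shows that the bound of Theorem 1 holds for every $f$ if we average along straight lines in the coordinates $(1-t)y+t\nabla f(y)/\mu$, for $0\le t\le1$. These connections join the two flat ones by a different path, which depends on the Euclidean norm.

## 6 The proximal form in continuous and discrete time

Replace $(\eta,\tau,\alpha)$ by $(\eta,\tau,\alpha)/h$ for a small $h$. A short geodesic satisfies $\gamma(1)-\gamma(0)=\dot\gamma(1)+O(\|\dot\gamma(1)\|^2)$. For every $s$, the proximal form is therefore a consistent discretization, with step $h$, of

$$
\tau\dot y=x-\frac\alpha\eta\nabla f(y)-y,\qquad \dot x=-\frac1\eta\nabla f(y).
$$

This is Defazio's AGM ODE, including the $\alpha$ term that separates it from the heavy ball ODE. So neither this ODE nor any quadratic objective can tell the connections apart. Their worst-case rates still differ.

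**Theorem 3.** *For each $s\ne0$ there is a constant $C_s'$ with the following property. If a tuning has $\rho\le1-C_s'/\kappa$, then there are a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ and a state $(x^0,y^0)$ from which the proximal form has exactly one run. In this run, $y^k$ cycles through the vertices of a regular polygon centered at $x^*$. For $0<|s|\le1$ we may take $C_s'=C/s^2$, with $C$ an absolute constant.*

The proof is in Appendix D. The last statement shows that even if $s\in[-1,1]$ may depend on $\kappa$, the accelerated rate requires $|s|=O(\kappa^{-1/4})$.

The case $s=1/2$ covers the usual Riemannian proximal step,

$$
y^k\in\arg\min_y\Big\{\phi(y)+\frac\tau2d(y,y^{k-1})^2\Big\},\qquad \phi(y)=B_{f^*}\big(\nabla f(y),\nabla f(z^{k-1})\big),
$$

where $d$ is the Riemannian distance. Indeed, the metric is complete and $\phi\ge0$, so a minimizer exists and is joined to $y^{k-1}$ by a shortest geodesic $\gamma$. This curve minimizes $\phi(\gamma(1))+\frac\tau2\int_0^1\dot\gamma^TH\dot\gamma\,dt$ with its right endpoint free. The natural boundary condition is $\tau\dot\gamma(1)=z^{k-1}-\gamma(1)$. The Riemannian proximal iterates thus form a run of the proximal form, and from the state in Theorem 3 they must follow the cycle.

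## 7 Related Work

Our starting point is Defazio (2019). The use of $B_{f^*}$ in the dual step goes back to Lan and Zhou (2018), and Wang and Abernethy (2018) give a related derivation from games. These works use only the connection $s=0$. We are not aware of earlier rate bounds for either form with $s\notin\{0,1\}$, or for the proximal form with $s=1$. The two flat averages are the sided Bregman centroids of Nielsen and Nock (2009), and midpoint means of dual connections are studied by Nielsen and Okamura (2026). The Riemannian proximal step is that of Ferreira and Oliveira (2002).

The closest negative results concern the heavy ball method, which is (1) with $\alpha=0$. Lessard et al. (2016) found a cycle for Polyak's tuning, and Goujaud et al. (2023) proved that no fixed tuning accelerates. Liu et al. (2026) give an explicit necessary condition for its global convergence, and Pasechnyuk-Vilensky and Takáč (2026) study which heavy ball discretizations accelerate. We borrow two ideas from Goujaud et al.: the dichotomy between slowness on quadratics and non-convergence, and the use of regular polygons as cycles. The failure of the heavy ball method is cured by the gradient correction $\alpha$, whose role is emphasized by Shi et al. (2022). The failures here persist for every $\alpha\ge0$.

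Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) show that negative curvature obstructs acceleration for geodesically convex problems. In their setting the problem itself is hard. Our objectives are ordinary convex functions, and the obstruction in Theorem 2 occurs at zero curvature.

The Lyapunov function behind Theorem 1, an energy plus a cross term, is of the kind used for Hamiltonian descent by Maddison et al. (2018). The proof of Theorem 2 uses first-order averaging for weakly coupled oscillators (Sanders et al., 2007).

## 8 Conclusion

The connection in Defazio's derivation was chosen to make the dual step computable, and it turns out to be necessary for the rate too. Within Amari's family, the only geodesic forms that accelerate are those that are already Nesterov's method. The metric, the behavior on quadratics and the limiting ODE are together insufficient to explain acceleration. Our results concern fixed tunings, and we have not studied time-varying or adaptive ones.

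# Appendix

## A The accelerated cases

**Proof of Theorem 1.** After translating, and dividing $f$ and $\eta$ by $\mu$, we may assume $\mu=1$, $x^*=0$ and $f(0)=0$. In each case there are functions $U,V$, vanishing with their gradients at $0$, such that the geodesics are straight in the coordinate $q=\nabla U(y)$ and

$$
\nabla f=\nabla V\circ\nabla U,\qquad I\preceq\nabla^2U\preceq AI,\qquad I\preceq\nabla^2V\preceq BI,\qquad AB=\kappa.
$$

For separable $f$, rotate so that $M=I$, and take $\nabla U$ from (4). Then $\ell_i'\circ u_i^{-1}$ has derivative $(\ell_i'')^{1-s}$, so we may take $A=\kappa^s$ and $B=\kappa^{1-s}$.

For general $f$ and $t\in[0,1]$, take $U=\frac{1-t}2\|\cdot\|^2+tf$ and $A=1-t+t\kappa$. The map $\nabla f\circ(\nabla U)^{-1}$ has Jacobian $H((1-t)I+tH)^{-1}$. This is symmetric with eigenvalues in $[1,\kappa/A]$, so the map is the gradient of a suitable $V$. The values $t=0,1$ give $s=0,1$, and the other values give the connections mentioned in Section 5.1.

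Put $h=\kappa^{-1/2}$, so that $\alpha=1-\theta$, $\alpha h=\theta\le h$ and $Ah^2=1/B$. Write $g=\nabla V(q)$ and $w=\nabla U(z)$, and mark the next iterate by a subscript $+$. One step is

$$
z=x-\theta g,\qquad q_+-q=h(w-q_+),\qquad x_+=x-hg_+.
$$

We use the standard inequalities for smooth convex functions (Nesterov, 2004, Theorem 2.1.5). Expanding $U$ at $z$ and $V$ at $q_+$ gives

$$
\begin{aligned}
U(x_+)-U(x)&\le-h\langle w,g_+\rangle+\tfrac1{2B}\|g_+-\alpha g\|^2,\\
V(q_+)-V(q)&\le h\langle g_+,w-q_+\rangle-\tfrac1{2B}\|g_+-g\|^2.
\end{aligned}
$$

Since $g_+-\alpha g=\alpha(g_+-g)+\theta g_+$, its squared norm is at most $\|g_+-g\|^2+h\|g_+\|^2$. Writing $\Delta$ for the change over one step, we obtain

$$
\Delta(U+V)\le-h\langle g_+,q_+\rangle+\tfrac h{2B}\|g_+\|^2. \tag{6}
$$

For the cross term we have $\Delta\langle x,q\rangle=h\big[-\langle g_+,q_+\rangle+\langle x,w\rangle-\langle x,q_+\rangle\big]$. From $U(z)\le\langle w,z\rangle$ and $\frac1{2B}\|g\|^2\le V(q)$ we get

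$$
U(x)\le U(z)+\langle w,x-z\rangle+\tfrac{A\theta^2}2\|g\|^2\le\langle x,w\rangle+V(q).
$$

Also $\langle x,q_+\rangle\le\frac14\|x\|^2+\|q_+\|^2\le\frac12U(x)+2V(q_+)$. Therefore

$$
\Delta\langle x,q\rangle\ge h\big[-\langle g_+,q_+\rangle+\tfrac12U(x)-V(q)-2V(q_+)\big]. \tag{7}
$$

Subtract one sixth of (7) from (6). Using $\langle g_+,q_+\rangle\ge V(q_+)+\frac1{2B}\|g_+\|^2$ and then $\frac1{2B}\|g_+\|^2\le V(q_+)$,

$$
\Delta\big(U+V-\tfrac16\langle x,q\rangle\big)\le-\tfrac h3V(q_+)+\tfrac h6V(q)-\tfrac h{12}U(x).
$$

So $\mathcal E=U(x)+(1+\frac h3)V(q)-\frac16\langle x,q\rangle$ satisfies $\Delta\mathcal E\le-\frac h{12}U(x)-\frac h6V(q)$. Since $|\langle x,q\rangle|\le U+V$, we have $\frac56(U+V)\le\mathcal E\le\frac76U+\frac32V$, and hence $\mathcal E_+\le(1-\frac h{14})\mathcal E$. Finally, $\|y\|\le\|q\|\le A\|y\|$ gives

$$
\tfrac5{12}\big(\|x\|^2+\|y\|^2\big)\le\mathcal E\le\tfrac34\kappa^2\big(\|x\|^2+\|y\|^2\big).\qquad\blacksquare
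$$

## B Fast tunings are lightly damped

**Lemma 4.** *Suppose that $\rho\le1-C/\kappa$ with $C\ge16$, and put $\sigma=4/\sqrt C$. Then there is $\lambda\in[2\mu,L/2]$ such that $\epsilon=\sqrt{\lambda\theta/\eta}$ satisfies*

$$
(1+\alpha)\epsilon\le\sigma,\qquad\theta\le\sigma\epsilon. \tag{8}
$$

**Proof.** On $\frac\lambda2y^2$, write the eigenvalues of the iteration (1) as $1-w_1$ and $1-w_2$. Its trace and determinant give

$$
w_1+w_2=\theta+(1+\alpha)\frac{\lambda\theta}\eta,\qquad w_1w_2=\frac{\lambda\theta}\eta.
$$

For $\lambda\in[\mu,L]$ we have $C/\kappa\le|w_i|\le2$. Evaluating $1/w_1+1/w_2$ at $\lambda=\mu$, and $w_1+w_2$ at $\lambda=L$, we find

$$
\frac\eta\mu+1+\alpha\le\frac{2\kappa}C,\qquad(1+\alpha)\frac\theta\eta\le\frac4L.
$$

Now choose $\lambda=2\mu+2\eta/(1+\alpha)$. The first inequality gives $(1+\alpha)\lambda\le4L/C$, so $\lambda\le L/2$. Multiplying by the second gives $(1+\alpha)^2\epsilon^2\le16/C$. Lastly, $\theta=\epsilon^2\eta/\lambda\le(1+\alpha)\epsilon^2\le\sigma\epsilon$. $\blacksquare$

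The same formulas give the $\sqrt\kappa$ lower bounds in Table 1. If $\rho<1$, then $w_1w_2\le4$ at $\lambda=L$. At $\lambda=\mu$ this gives $(1-\rho)^2\le w_1w_2\le4/\kappa$.

## C Divergence of the averaging form

Fix $s\notin\{0,1\}$. For $\delta>0$ and $c\in\mathbb R$ define

$$
u_0(p)=e^{\delta s\,\mathrm{sgn}\,p}\,p,\qquad v_0(q)=e^{\delta(1-s)\,\mathrm{sgn}\,q}\,q,\qquad K=\begin{pmatrix}1&-c\\-c&1\end{pmatrix}.
$$

Scalar functions act on vectors coordinatewise. For $w=(q,p)\in\mathbb R^2\times\mathbb R^2$ let

$$
F(w)=\big(u_0(p),\,-Kv_0(q)\big),\qquad S(w)=\langle q,v_0(q)\rangle+\langle p,u_0(p)\rangle.
$$

The field $F$ is Lipschitz and positively homogeneous, so its flow $\Phi_t$ commutes with positive scalings. The function $S$ is comparable to $\|w\|^2$.

**Lemma 5.** *There are $\delta>0$ and $c\ne0$, both as small as we like, numbers $T,a>0$, and a cone $\mathcal C\subset\mathbb R^4\setminus\{0\}$ such that:*

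1. *The interior of $\mathcal C$ contains a point $(q_*,0)$.*
2. *If $w\in\mathcal C$ and $\|w'-\Phi_T(w)\|\le a\|w\|$, then $w'\in\mathcal C$ and $S(w')\ge(1+a)S(w)$.*

**Proof.** *Polar coordinates.* The scalar system $\dot q=u_0(p)$, $\dot p=-v_0(q)$ conserves $qv_0(q)+pu_0(p)$. Let $(\bar q,\bar p)$ be the solution on which this quantity equals $1$, with $\bar q(0)>0$ and $\bar p(0)=0$. Put $\bar v=v_0(\bar q)$. In each quadrant the system is a harmonic oscillator, and the solution crosses the quadrant in time $\pi/2+O(\delta)$. It is therefore periodic, with period $T=2\pi+O(\delta)$. Its derivative is Lipschitz, uniformly for small $\delta$, and on bounded time intervals

$$
(\bar q,\bar p)=(\cos t,-\sin t)+O(\delta). \tag{9}
$$

We have $\bar q'\bar p-\bar p'\bar q=1$. Hence $(q,p)=r(\bar q(\varphi),\bar p(\varphi))$ defines $C^1$ coordinates on the punctured plane, with $r>0$ and $\varphi\in\mathbb R/T\mathbb Z$. Use them for both pairs $(q_i,p_i)$. Then $S=r_1^2+r_2^2$, and $\dot w=F(w)$ becomes

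$$
\dot r_1=c\,r_2\,\bar q'(\varphi_1)\bar v(\varphi_2),\qquad
\dot\varphi_1=1-c\,\frac{r_2}{r_1}\,\bar q(\varphi_1)\bar v(\varphi_2),
$$

together with the same equations with the indices exchanged.

*One period.* Put $\psi=\varphi_1-\varphi_2-T/2$ and

$$
Q(\psi)=-\int_0^T\bar q(t+T/2+\psi)\,\bar v(t)\,dt.
$$

Fix $\delta$, and let $r_1,r_2$ range over a compact subset of $(0,\infty)$. During $0\le t\le T$, the quantities $r_i$ and $\varphi_i-t$ change by $O(|c|)$. The right-hand sides above are Lipschitz. So, up to errors $O(c^2)$, the changes over time $T$ are

$$
\Delta r_1=-c\,r_2Q'(\psi),\qquad\Delta r_2=-c\,r_1Q'(-\psi),\qquad
\Delta\psi=c\Big[\frac{r_2}{r_1}Q(\psi)-\frac{r_1}{r_2}Q(-\psi)\Big].
$$

Let $E$ and $D$ be the even and odd parts of $Q$. Substitution gives, to the same accuracy,

$$
\Delta S=-4c\,r_1r_2D',\qquad\Delta(r_1r_2E)=c\,S\,(E'D-ED').
$$

In terms of $m=2r_1r_2/S\in(0,1]$ and $Z=mE(\psi)$, it follows that

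$$
\Delta S=-2c\,mD'S+O(c^2),\qquad\Delta Z=2c\big[E'D-(1-m^2)ED'\big]+O(c^2). \tag{10}
$$

*The even part.* Integration by parts gives $Q''(\psi)=\int_0^T\bar q'(t+T/2+\psi)\bar v'(t)\,dt$. By (9), $Q=\pi\cos\psi+O(\delta)$ and $Q''=-\pi\cos\psi+O(\delta)$. For small $\delta$ we conclude that

$$
E(\psi)>0\quad\text{and}\quad\psi E'(\psi)<0\qquad\text{for }0<|\psi|\le1. \tag{11}
$$

*The odd part.* We have $\bar v=\cosh(\delta(1-s))\,\bar q+\sinh(\delta(1-s))\,|\bar q|$. The first term contributes an autocorrelation to $Q$, which is even in $\psi$. So $D$ is the odd part of $-\sinh(\delta(1-s))\,J$, where

$$
J(\psi)=\int_0^T\bar q(t+T/2+\psi)\,|\bar q(t)|\,dt.
$$

The function $J''(\psi)=-\int_0^T\bar q'(t+T/2+\psi)\,|\bar q|'(t)\,dt$ is Lipschitz, uniformly for small $\delta$. Since $D''(0)=0$,

$$
D'(\psi)=-\sinh(\delta(1-s))\,J'(0)+O(\delta\psi^2). \tag{12}
$$

To compute $J'(0)$, define the $T/2$-periodic functions $X(t)=\bar q(t)+\bar q(t+T/2)$ and $Y(t)=\bar p(t)+\bar p(t+T/2)$. As $\int_0^T\bar q'|\bar q|\,dt=0$, we have $J'(0)=\int_0^TX'|\bar q|\,dt$. By (9),

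$$
X'=Y+2\delta s|\sin t|+O(\delta^2),\qquad Y'=-X-2\delta(1-s)|\cos t|+O(\delta^2).
$$

The unforced oscillator acts as $-I$ over time $\pi$. Hence there is a unique $\pi$-periodic solution of

$$
X_1'=Y_1+2s|\sin t|,\qquad Y_1'=-X_1-2(1-s)|\cos t|.
$$

The difference $(X,Y)-\delta(X_1,Y_1)$ solves the unforced equation up to $O(\delta^2)$, and its values at $0$ and $T/2$ agree up to $O(\delta^2)$. The unforced flow over time $T/2$ is close to $-I$, so this difference is itself $O(\delta^2)$. Therefore $X'=\delta X_1'+O(\delta^2)$ on $[0,T]$.

Split $X_1$ into the responses to the two forcing terms. The response to $|\cos t|$ is even, by uniqueness, so its derivative integrates to zero against $|\cos t|$. The response to $|\sin t|$ is given on $[0,\pi]$ by

$$
X_1=s\big(t-\tfrac\pi2\big)\sin t,\qquad Y_1=s\big[\big(t-\tfrac\pi2\big)\cos t-\sin t\big].
$$

Thus

$$
J'(0)=2\delta s\int_0^\pi\big[\sin t+\big(t-\tfrac\pi2\big)\cos t\big]|\cos t|\,dt+O(\delta^2)
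=-\Big(\frac{\pi^2}4-1\Big)s\delta+O(\delta^2).
$$

Put $\psi_1=\delta^{2/3}$. By (12),

$$
D'(\psi)=\Big(\frac{\pi^2}4-1\Big)s(1-s)\,\delta^2+O(\delta^{7/3})\qquad\text{for }|\psi|\le\psi_1.
$$

Fix $\delta$ so small that $D'$ does not vanish on this interval. Choose the sign of $c$ so that $cD'<0$ there.

*The cone.* Let $Z_0=E(\psi_1/2)$ and

$$
\mathcal C=\{r_1,r_2>0,\ |\psi|\le\psi_1,\ Z\ge Z_0\}.
$$

By (11), points of $\mathcal C$ have $|\psi|\le\psi_1/2$ and $m\ge Z_0/E(0)$. The slice $\mathcal C\cap\{S=1\}$ is therefore compact, and (10) holds uniformly on it.

The point with $p=0$, $q_1<0<q_2$ and $r_1=r_2=1$ has $m=1$ and $\psi=O(\delta)$. It lies in the interior of $\mathcal C$ if $\delta$ was chosen small enough. This proves the first claim.

On $\mathcal C$, both $cD$ and $E'$ have the sign of $-\psi$, and $-cED'>0$. So the leading term of $\Delta Z$ in (10) is positive, except where $\psi=0$ and $m=1$, that is, where $Z=E(0)$. For small $|c|$, it follows that $Z$ strictly increases on the compact part of the slice where $Z\le(Z_0+E(0))/2$. On the rest of the slice $Z$ stays above $Z_0$, because it changes by $O(|c|)$. For the same reason $|\psi|$ stays below $\psi_1$. Hence $\Phi_T$ maps the slice into the interior of $\mathcal C$. By (10) it also strictly increases $S$ there. Compactness and homogeneity give the second claim for some $a>0$. $\blacksquare$

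**Proof of Theorem 2.** Take $\delta$ and $c$ from Lemma 5, so small that $e^{-\delta}(1-|c|)\ge\frac12$ and $e^\delta(1+|c|)\le2$. Let $M=K^{1/2}$. Fix a smooth function $\ell$ with

$$
\ell'(0)=0,\qquad e^{-\delta}\le\ell''\le e^\delta,\qquad\ell''(\xi)=e^{\delta\,\mathrm{sgn}\,\xi}\ \text{ for }|\xi|\ge1.
$$

These choices depend only on $s$, as do the constants $B_1,B_2$ below. Take $\lambda,\epsilon,\sigma$ from Lemma 4 with $C=C_s$. We can make $\sigma$ as small as we need by enlarging $C_s$. Define

$$
f(x)=\lambda\big[\ell((Mx)_1)+\ell((Mx)_2)\big].
$$

Its Hessian has eigenvalues in $[\lambda/2,2\lambda]$, so $f\in\mathcal F_{\mu,L}$.

Let $u$ be given by (4) for the function $\ell$, and let $v=\ell'\circ u^{-1}$. The differences $u-u_0$ and $v-v_0$ are bounded, since their derivatives vanish outside a compact set. In the variables $q^k=u(My^k)$ and $p^k=(\theta/\epsilon)Mx^k$, the averaging form is exactly

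$$
q^k=(1-\theta)q^{k-1}+\theta\,u\Big(\frac\epsilon\theta\big[p^{k-1}-\alpha\epsilon Kv(q^{k-1})\big]\Big),\qquad
p^k=p^{k-1}-\epsilon Kv(q^k).
$$

Replace $u,v$ by $u_0,v_0$, and use homogeneity and (8). For $w^k=(q^k,p^k)$ we obtain

$$
\|w^k-w^{k-1}-\epsilon F(w^{k-1})\|\le B_1\epsilon\big(1+\sigma\|w^{k-1}\|\big).
$$

This is a perturbed Euler scheme for the Lipschitz field $F$, with step $\epsilon\le\sigma$. Let $N=\lfloor T/\epsilon\rfloor$. The discrete Gronwall inequality gives

$$
\|w^{k+N}-\Phi_T(w^k)\|\le B_2\big(1+\sigma\|w^k\|\big),\qquad
\max_{0\le j\le N}\|w^{k+j}\|\le B_2\big(1+\|w^k\|\big). \tag{13}
$$

If $\sigma\le a/(2B_2)$ and $S(w^k)$ is large enough, the first bound is at most $a\|w^k\|$.

Choose $x^0=y^0$ so that $q^0$ is a large multiple of $q_*$. Then $\|p^0\|\le\sigma e^{\delta|s|}\|q^0\|$, so $w^0\in\mathcal C$ when $\sigma$ is small. Lemma 5 and induction give $w^{jN}\in\mathcal C$ and $S(w^{jN})\ge(1+a)^jS(w^0)$ for all $j$. By the second bound in (13), the whole sequence $\|w^k\|$ grows geometrically, and so does $\|x^k\|+\|y^k\|$. $\blacksquare$

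## D Cycles of the proximal form

**Proof of Theorem 3.** Take $\lambda,\epsilon,\sigma$ from Lemma 4 with $C=C_s'$. We show that the conclusion holds whenever $\sigma$ is a small enough multiple of $\min\{1,|s|\}$. All constants below are uniform for $s$ in a bounded set, which gives $C_s'=O(s^{-2})$ for $|s|\le1$.

*The polygon.* Identify $\mathbb R^2$ with $\mathbb C$, and set

$$
N=\lceil2\pi/\epsilon\rceil,\qquad\omega=2\pi/N,\qquad\zeta=e^{i\omega},\qquad R=1/|1-\zeta|.
$$

The intended run is

$$
y^k=R\zeta^k,\qquad x^k=-\frac\lambda\eta\,\frac{y^k}{1-\bar\zeta}.
$$

Its sides $e_k=y^k-y^{k-1}$ have length one. We will arrange that $\nabla f(y^k)=\lambda y^k$, so the $x$ update holds. The terminal velocity required by the proximal form is then $(z^{k-1}-y^k)/\tau=\nu e_k$, where

$$
(1-\theta)\nu=\epsilon^2R^2-\frac{\alpha\epsilon^2\bar\zeta+\theta}{1-\bar\zeta}.
$$

Since $\epsilon R=1+O(\sigma)$, Equation 8 gives, for small $\sigma$,

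$$
\nu=1+O(\sigma),\qquad\tau\ge R/(2\sigma). \tag{14}
$$

A straight line would arrive with velocity $e_k$, so the geodesic has to bend only slightly.

*The function.* Fix a smooth cutoff $\chi$, equal to $1$ near $0$ and supported in $|\xi|<1/3$. For $c\in\mathbb C$ put $b_c(\xi)=\frac12\chi(\xi)\,\mathrm{Re}(\bar c\,\xi^2)$, whose gradient near $0$ is $c\bar\xi$. Let

$$
f(y)=\lambda\Big[\frac12|y|^2+\sum_{k=1}^Nb_c\big((y-y^k)/e_k\big)\Big].
$$

The bumps have disjoint supports. Hence $\nabla f(y^k)=\lambda y^k$ and $\nabla f(0)=0$. Also $H/\lambda=I+O(|c|)$ and $\nabla^3f/\lambda=O(|c|)$ everywhere. For small $|c|$ we thus have $f\in\mathcal F_{\mu,L}$ and $x^*=0$.

The function $f$ is invariant under multiplication by $\zeta$, so it suffices to check one step. Use the Euclidean coordinate $\xi=(y-y^k)/e_k$, in which $y^k$ is $0$ and $y^{k-1}$ is $-1$. For small $\omega$, the sum of the bumps on $|\xi|\le10$ is

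$$
P(\xi)=\sum_{|j|\le11}b_c\big(\zeta^{-j}(\xi-\xi_j)\big),\qquad\xi_j=\frac{\zeta^j-1}{1-\bar\zeta}.
$$

This is real-linear in $c$ and extends smoothly to $\omega=0$, where $\xi_j=j$.

For small $|c|$, Equation 2 shows that a geodesic with $|\dot\gamma(1)|\le3$ exists on $[0,1]$ and has speed at most $4$ there. If $\gamma(1)=\xi$ and $\dot\gamma(1)=v$, with $|\xi|\le5$ and $|v|\le3$, then Taylor's formula gives

$$
\gamma(0)=\xi-v-sG,\qquad G=\int_0^1t\,H(\gamma)^{-1}\nabla^3f(\gamma)[\dot\gamma,\dot\gamma]\,dt. \tag{15}
$$

Here $G$ is a smooth function of $(\xi,v,c,\omega,s)$ that vanishes when $c=0$. At $(\xi,v,c,\omega)=(0,1,0,0)$ the geodesic is $\gamma(t)=t-1$, and the derivative of $G$ in $c$ is the linear map

$$
c\mapsto\int_0^1t\,\frac{d^2}{dt^2}\nabla P(t-1)\,dt=\nabla^2P(0)\,1-\nabla P(0)+\nabla P(-1)=c.
$$

So $\|\partial_cG-I\|\le\frac12$ on a fixed neighborhood of that point. By (14) and the contraction mapping theorem, the equation

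$$
G(0,\nu,c,\omega,s)=\frac{1-\nu}s
$$

has a solution with $|c|\le2|1-\nu|/|s|=O(\sigma/|s|)$. With this $c$, Equation 15 says that the geodesic arriving at $0$ with velocity $\nu$ starts at $-1$. The polygon is therefore a run of the proximal form.

*Uniqueness.* Any solution $\xi$ of this step is the endpoint of a geodesic from $-1$ with terminal velocity $v=\nu-\xi/\tau$. By (14) we may assume that $|\nu|\le2$ and $\tau>4R+2\ge6$.

Suppose that $|\xi|>\tau$. Then $|v|\le3|\xi|/\tau\le|\xi|/2$, so the segment from $\xi-v$ to $\xi$ stays outside the disc of radius $\tau/2$ about $0$. That disc contains every bump, so the segment is the geodesic with these terminal data. It does not start at $-1$, a contradiction.

Hence $|\xi|\le\tau$. Then $|v|\le3$, the speed is at most $4$, and so $|\xi|\le5$. On this disc, the map $\xi\mapsto\gamma(0)$ given by (15) with $v=\nu-\xi/\tau$ has derivative $(1+1/\tau)I+O(|c|)$. It is injective for small $|c|$, so $\xi=0$ is the only solution. $\blacksquare$
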